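# The Gaussian factor in bias-reduced asymmetric kernel density estimation: characterization, rigidity and examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Igarashi and Kakizawa (2017) observed that the optimal asymptotic mean integrated squared errors (AMISEs) of several bias-reduced asymmetric kernel density estimators depend on the ratio $a$ of two smoothing parameters through the same factor as for the Gaussian kernel. They asked when this factor appears. We give a necessary and sufficient condition for kernels that have a limiting local shape in $L^2$ and the usual bias expansion. If the shape is symmetric and infinitely differentiable near the origin, the factor forces it either to be Gaussian or to have moments that grow at least doubly exponentially. Examples show that this lower bound is sharp and that neither hypothesis can be dropped. In our class, no kernel with the factor lowers the optimal AMISE of the Amoroso estimator by 2% for all smooth densities, whereas an explicit one lowers it by 0.25%. We also determine all shapes for which the limit $a\to1$ is best.

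*Keywords:* nonparametric density estimation; asymmetric kernel; Amoroso kernel; bias reduction; Mellin transform; phase retrieval

*MSC:* 62G07; 62G20; 62E10

## 1. Introduction

A density $f$ on $[0,\infty)$ can be estimated without boundary bias by
$$\widehat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i),\qquad x\ge0,$$
where each $K_b(x,\cdot)$ is a probability density on $[0,\infty)$ that concentrates at $x$ as $b\to0$. The gamma kernel of Chen (2000) is the best known choice. It belongs to the Amoroso family, indexed by $c\ge1$ and $\gamma\ne0$, which was studied by Igarashi and Kakizawa (2017, 2018). We refer to their 2017 paper as IK.

### 1.1. Bias reduction and the Gaussian factor

The method of Schucany and Sommers (1977) and its limiting version are
$$\widehat f_b^{(SS_a)}=\frac{\widehat f_b-a\widehat f_{b/a}}{1-a}\quad(0<a<1),\qquad \widehat f_b^{(SS_1)}=\widehat f_b-b\frac{\partial}{\partial b}\widehat f_b .$$
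For the Amoroso kernel, the optimal AMISE depends on $a$ only through $\{\lambda^4(a)/a\}^{2/9}$, where
$$\lambda(a)=\frac1{(1-a)^2}\Big\{1+a^{5/2}-2a\Big(\frac{2a}{1+a}\Big)^{1/2}\Big\},\qquad\lambda(1)=\frac{27}{16}.$$
We call $\{\lambda^4(a)/a\}^{2/9}$ the *Gaussian factor*. It is smallest at $a=1$, which is the reason for preferring the limiting estimator (IK; Corollary 5).

The same factor occurs for mixtures of inverse Gaussian kernels and weighted log-normal kernels (Igarashi and Kakizawa (2015)), for the beta kernel (Igarashi (2016)), and for the Gaussian kernel on $\mathbb R$ (Wand and Schucany (1990)). Section 5 of IK leaves open the conditions under which it appears, and suggests a connection with Gaussian approximation.

### 1.2. Related work

Gaussian approximations of asymmetric kernels are used by Koul and Song (2013) and Hoffmann and Jones (2015). Igarashi and Kakizawa (2020) treat bias corrections for a general class of kernels under sufficient conditions. Asymmetric kernels generated by non-Gaussian symmetric densities appear in Marchant et al. (2013) and Kakizawa (2021). On $\mathbb R$, the limiting kernel is discussed by Jones and Foster (1993), and Sakhanenko (2017) found the best $a$ for several particular kernels. We know of no earlier characterization of the kernels that give the Gaussian factor, or of those for which $a=1$ is best.

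The first of these problems turns out to be one of phase retrieval. It is related to the classical fact that the law of a ratio does not characterize the gamma or normal distribution; see Mauldon (1956) and Laha (1959), who also considered supplementary conditions for normality. Multiplying a transform by a Blaschke factor or another unimodular function is a standard device in phase retrieval (Akutowicz (1956), Jaming et al. (2020)). We use it while preserving positivity and smoothness, and we find the exact point at which uniqueness is lost.

### 1.3. Overview of the paper

Section 2 expresses the AMISE through the local shape of the kernel, and constructs asymmetric kernels with a prescribed shape. Within this framework, Section 3 characterizes the Gaussian factor (Theorem 2), gives the moment lower bound for smooth symmetric shapes (Theorem 3), and shows that it is sharp (Theorem 4). We then bound the possible gain over the Amoroso estimator (Theorem 5) and find exactly how far Corollary 5 of IK extends (Theorem 6). Proofs are in the Appendices.

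**Notation** The norm of $L^2(\mathbb R)$ is $\|\cdot\|$. A *shape* is a probability density $k\in L^2(\mathbb R)$, and $\mu_p=\int|z|^pk(z)dz\in(0,\infty]$. A Gaussian shape is a centered normal density, and $\phi$ is the standard one. The constant $C$ may change from line to line.

## 2. Asymmetric kernels with a local shape

We use the following assumptions.

A1. $X_1,\ldots,X_n$ is a random sample from $f$, $b\to0$, and $nb\to\infty$.

A2. $f\in C^4[0,\infty)$, the functions $f,\ldots,f^{(4)}$ are bounded, and $f''$, $xf^{(3)}$ and $x^2f^{(4)}$ are square integrable.

A3. There is a shape $k$, the *local shape* of $K$, such that for each $x>0$,
$$\sqrt{bx}\,K_b(x,x+\sqrt{bx}\,z)\to k(z)\quad\text{in }L^2(dz).$$

A4. $\mu_4<\infty$, and for each $x>0$ and each $f$ satisfying A2,
$$E[\widehat f_b(x)]=f(x)+bB^{[1]}(x)+b^2B^{[2]}(x)+o(b^2).$$
Here $B^{[2]}=\sum_{j=1}^3c_j(x)f^{(j)}+\mu_4x^2f^{(4)}/24$, where the $c_j$ are continuous on $(0,\infty)$ and do not depend on $f$.

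The Amoroso kernel $K^{(A)}$ satisfies A3, with $k$ the $N(0,1/|\gamma|)$ density. Indeed, Stirling's formula gives pointwise convergence, Scheffé's lemma gives $L^1$ convergence, and the standardized kernels are uniformly bounded (IK; Remark 1 (ii)). By Claim A.1 of IK, it satisfies A4 with
$$B^{[2]}=\frac1{\gamma^2}\Big\{\delta^{[2]}_{c,\gamma}\frac{f''}2+\delta^{[3]}_{c,\gamma}\frac{xf^{(3)}}6+\frac{x^2f^{(4)}}8\Big\}.\tag{1}$$
The constants are given in Theorem 1 of IK. We need only that $\delta^{[3]}_{c,\gamma}>0$.

### 2.1. The AMISE

For $0<a<1$, put
$$k_a(z)=\frac{k(z)-a^{3/2}k(a^{1/2}z)}{1-a},\qquad\lambda_k(a)=\frac{\|k_a\|^2}{\|k\|^2}.$$
Under A1–A4, the standardized kernel of $\widehat f_b^{(SS_a)}$ tends to $k_a$ in $L^2$. Hence, at each $x>0$, the bias is $-a^{-1}b^2B^{[2]}(x)+o(b^2)$ and the variance is $n^{-1}(bx)^{-1/2}\{\|k_a\|^2f(x)+o(1)\}$. Accordingly,
$$AMISE=\frac{b^4}{a^2}\int_0^\infty\{B^{[2]}(x)\}^2dx+\frac{\lambda_k(a)\|k\|^2}{nb^{1/2}}\int_0^\infty\frac{f(x)}{\sqrt x}dx.\tag{2}$$
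Its infimum over $b$ is
$$\mathcal R(K,a,f)=\frac9{8^{8/9}}\Big\{\frac{\lambda_k^4(a)}a\Big\}^{2/9}\Big[\int_0^\infty\{B^{[2]}\}^2dx\Big]^{1/9}\Big\{\frac{\|k\|^2}n\int_0^\infty\frac f{\sqrt x}dx\Big\}^{8/9}.\tag{3}$$

For $a=1$, we use the same formulas with $\lambda_k(1)=\lim_{a\to1}\lambda_k(a)\in(0,\infty]$. The limit exists by Lemma A.1. When finite, it equals $\|k_1\|^2/\|k\|^2$, where $k_1=(3k+zk')/2$.

Rescaling $k$ does not change $\lambda_k$, and direct integration gives $\lambda_\phi=\lambda$. We say that $k$ *has the Gaussian factor* if $\lambda_k=\lambda$ on $(0,1)$.

### 2.2. Kernels with a prescribed shape

Call a shape *admissible* if $k\in C^1(\mathbb R)$, both $k$ and $k'$ decay faster than every power, and $\int zk=\int z^3k=0$. The next result turns any such shape into an estimator for which (2) is the leading term of the actual MISE, boundary region included.

**Proposition 1** *Let $k$ be admissible, $c\ge1$ and $\gamma\neq0$. Rescale $k$ so that $\mu_4=3/\gamma^2$. There is a kernel $K$ satisfying A3 and A4, with local shape $k$ and bias coefficient (1), such that under A1 and A2, for each $a\in(0,1]$,*
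$$MISE[\widehat f_b^{(SS_a)}]=AMISE+o(b^4+n^{-1}b^{-1/2}).$$

## 3. Main results

### 3.1. When the Gaussian factor appears

Let $M_\pm(s)=\int_0^\infty z^{s-1}k(\pm z)dz$. On the line $\operatorname{Re}s=1/2$, these Mellin transforms exist in the $L^2$ sense for every shape.

**Theorem 2** *For a shape $k$, the following are equivalent.*

(i). *$\lambda_k/\lambda$ is constant on some interval $(a_0,1)$.*

(ii). *$k$ has the Gaussian factor.*

(iii). *For some $C>0$ and almost all $t\in\mathbb R$,*
$$|M_+(\tfrac12+it)|^2+|M_-(\tfrac12+it)|^2=C\,|\Gamma(\tfrac14+\tfrac{it}2)|^2 .$$

Condition (iii) leaves the phases free. Nevertheless, for smooth symmetric shapes, it nearly determines $k$.

**Theorem 3** *Let $k$ be an even shape that is infinitely differentiable near the origin and has the Gaussian factor. If $k$ is not Gaussian, then there is $\delta>0$ such that*
$$\mu_p\ge\exp(e^{\delta p})\quad\text{for all sufficiently large }p.\tag{4}$$

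For example, suppose that $k$ is even, smooth, and $O(\exp\{-(\log|z|)^{1+\eta}\})$ at infinity for some $\eta>0$. Then $\log\mu_p$ grows at most polynomially, so the factor appears if and only if $k$ is Gaussian. In this class, the explanation suggested by IK is the only one. The next theorem shows that it fails once any hypothesis is relaxed.

**Theorem 4** *For each of the following descriptions, there is a strictly positive, admissible, non-Gaussian shape $k$ with the Gaussian factor that fits it.*

(i). *Given $\delta>0$: $k$ is an even unimodal Schwartz function, and $p^{-1}\log\log\mu_p\to\delta$.*

(ii). *Given $\ell\in\mathbb N$: $k$ is even, $k\in C^\ell(\mathbb R)$, and $k(z)=O(e^{-z^2/2})$.*

(iii). *$k$ is a Schwartz function that is not even, and $k(z)=O(e^{-z^2})$.*

Thus (4) cannot be improved, finite smoothness does not suffice, and symmetry is needed.

### 3.2. Comparison with the Amoroso estimator

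If $K$ has the Gaussian factor, its efficiency relative to $K^{(A)}$ does not depend on $a$. It can be arbitrarily poor, but it cannot be uniformly much better. Let $\mathcal F$ be the set of densities that satisfy A2 and for which (1) is not identically zero.

**Theorem 5** *Fix $c\ge1$ and $\gamma\ne0$, and consider kernels $K$ satisfying A3 and A4 whose local shape has the Gaussian factor.*

(i). *For every such $K$ and every $a\in(0,1]$,*
$$\sup_{f\in\mathcal F}\frac{\mathcal R(K,a,f)}{\mathcal R(K^{(A)},a,f)}>0.98 .$$

(ii). *There is such a $K$ for which, for all $a\in(0,1]$ and $f\in\mathcal F$,*
$$\frac{\mathcal R(K,a,f)}{\mathcal R(K^{(A)},a,f)}=\Big(\frac{13}{37}\Big)^{2/9}\Big(\frac{221}{197}\Big)^2<0.9975 .$$

(iii). *For every $R>1$, there is such a $K$ for which this ratio equals $R$ for all $a\in(0,1]$ and $f\in\mathcal F$.*

*The kernels in (ii) and (iii) have the MISE expansion of Proposition 1.*

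### 3.3. When the limiting estimator is best

The optimality of $a=1$ requires much less than the Gaussian factor. Below, derivatives are distributional derivatives on $\mathbb R\setminus\{0\}$, and a norm is infinite if its argument is not in $L^2$.

**Theorem 6** *Let $k$ be any shape. Then $a=1$ minimizes $\{\lambda_k^4(a)/a\}^{2/9}$ over $(0,1]$ if and only if*
$$2\|z^2k''\|^2+3\|zk'\|^2\le30\|k\|^2.\tag{5}$$
*If (5) holds, this factor is strictly decreasing on $(0,1]$. Otherwise, its minimum is attained in $(0,1)$.*

**Corollary 7** (i). *For $k\propto\exp(-|z|^p)$, $p>0$, the choice $a=1$ is best if and only if $2p^3+3p^2+16p\le225$, that is, $p\le3.887\ldots$.*

(ii). *For $k\propto(1-z^2)_+^q$, $q>0$, it is best if and only if $q\ge2$.*

## 4. Concluding remark

The two phenomena found by IK have different explanations. The optimality of the limiting estimator is governed by the single inequality (5), which holds for many shapes. The particular factor is rigid: among smooth symmetric shapes, it identifies the Gaussian unless the moments grow at least doubly exponentially. Theorems 2–4 and 6 concern shapes only, so they also apply to the standard kernel estimator on $\mathbb R$ with bandwidth $b^{1/2}$.

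We have not determined the best constant in Theorem 5 (i), which lies between 0.98 and 0.9975. Kernels without a local shape are not covered.

## Appendix A: Proofs of the results in Section 3

### A.1 A technical lemma

Put $U_\tau k(z)=e^{\tau/2}k(e^\tau z)$ and $D=z\,d/dz+1/2$. The map that sends $k$ to the pair $\kappa_\pm(u)=e^{u/2}k(\pm e^u)$ is an $L^2$ isometry. It turns $U_\tau$ into translation and $D$ into $d/du$. The Fourier transform of $\kappa_\pm$ is $M_\pm(1/2+it)$. Therefore
$$q_k(t)=\frac{|M_+(1/2+it)|^2+|M_-(1/2+it)|^2}{2\pi\|k\|^2}$$
is an even probability density. Let $\rho_k$ be its characteristic function, and let $m_2,m_4\in(0,\infty]$ be its second and fourth moments.

**Lemma A.1** (i). *With $a=e^{-2\tau}$, $\tau>0$,*
$$F_k(\tau):=a^{-1/4}\lambda_k(a)=\frac{\cosh(5\tau/2)-\rho_k(\tau)}{2\sinh^2\tau},\qquad F_k(0+)=\frac{25}{16}+\frac{m_2}4 .$$

(ii). *$m_4<\infty$ if and only if $zk',z^2k''\in L^2$. In that case,*
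$$\frac{\|zk'\|^2}{\|k\|^2}=m_2+\frac14,\qquad\frac{\|z^2k''\|^2}{\|k\|^2}=m_4+\frac52m_2+\frac9{16}.$$

(iii). *If $k\propto\exp(-|z|^p)$, then $\rho_k(\tau)=\{\cosh(p\tau/2)\}^{-1/p}$, $m_2=p/4$ and $m_4=p^3/8+3p^2/16$.*

**Proof** Plancherel's theorem gives $\int kU_\tau k=\|k\|^2\rho_k(\tau)$. Since $(1-a)k_a=k-a^{5/4}U_{-\tau}k$, we have
$$(1-a)^2\lambda_k(a)=1+a^{5/2}-2a^{5/4}\rho_k(\tau).$$
Together with $\{1-\rho_k(\tau)\}/\tau^2\to m_2/2$, this proves (i). For (ii), apply Plancherel's theorem to $zk'=(D-1/2)k$ and $z^2k''=(D-1/2)(D-3/2)k$. For (iii), evaluate $\int kU_\tau k$ by scaling and expand at $\tau=0$. □

### A.2 Proofs of Theorems 2 and 3

Write $g(z)=e^{-z^2}$. Its Mellin transform is $\Gamma(s/2)/2$.

**Proof of Theorem 2** By Lemma A.1 (i), statement (ii) means $\rho_k=\rho_\phi$. This is equivalent to $q_k=q_\phi$, which is (iii). Clearly (ii) implies (i).

If (i) holds with constant $C$, then near $\tau=0$,
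$$\rho_k(\tau)=(1-C)\cosh(5\tau/2)+C(\cosh\tau)^{-1/2}.$$
A characteristic function that is analytic near the origin is analytic along the whole real line (Lukacs (1970; Chapter 7)). The identity therefore holds for all $\tau$. Since $\rho_k$ is bounded, $C=1$. □

**Proof of Theorem 3** Suppose that (4) fails for every $\delta>0$. Then all moments are finite, and
$$\log(1+\mu_{p_j})\le e^{o(p_j)}\quad\text{for some sequence }p_j\to\infty.\tag{A1}$$
We show that $k$ is Gaussian.

*Step 1: an entire function without zeros.* The function $M=M_+=M_-$ is holomorphic for $\operatorname{Re}s>0$. Subtracting Taylor polynomials of $k$ near the origin continues it meromorphically to $\mathbb C$. Since $k$ is even, its only possible poles are simple ones at $0,-2,-4,\ldots$. Hence
$$H(w)=C_0\frac{M(1/2+w)}{\Gamma(1/4+w/2)}$$
is entire and real on the real axis. Choose $C_0>0$ so that $H(0)=1$.

By Theorem 2, $H(it)H(-it)=|H(it)|^2=1$ for real $t$. Thus $H(w)H(-w)=1$ on $\mathbb C$, and $H=e^h$ with $h$ entire and odd. The harmonic function $u=\operatorname{Re}h$ is odd and vanishes on the imaginary axis.

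*Step 2: growth along the imaginary axis.* Let $R\ge1$. For $-1/4\le\operatorname{Re}w\le R$, we have $|M(1/2+w)|\le C+\mu_R$, because $k$ is bounded near the origin. Since $1/\Gamma$ is entire of order one,
$$u(w)\le C_1(1+|w|)^{3/2}+\log(1+\mu_R),\qquad-\tfrac14\le\operatorname{Re}w\le R,\tag{A2}$$
with $C_1$ independent of $R$. Taking $R=1$ and using oddness, we get $|u(w)|\le C(1+|w|)^{3/2}$ for $|\operatorname{Re}w|\le1/4$. The gradient estimate for harmonic functions then gives
$$|h'(it)|\le C(1+|t|)^{3/2}.\tag{A3}$$

*Step 3: growth in the plane.* Put $\Lambda_R=C_1(1+3R)^{3/2}+\log(1+\mu_{3R})$. Let $w=\sigma+it$ with $\sigma\ge0$ and $|w|\le R$. By (A2), $\Lambda_R-u$ is nonnegative on the disc with center $w$ and radius $\sigma+1/4$. At the interior point $it$, it equals $\Lambda_R$. Harnack's inequality yields
$$\Lambda_R-u(w)\le(8\sigma+1)\Lambda_R .$$
By oddness, $|u|\le8R\Lambda_R$ on $|w|\le R$. Hence $|h'|\le CR\Lambda_R$ on $|w|\le R-1$, and (A1) gives
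$$\liminf_{R\to\infty}R^{-1}\log^+\max_{|w|=R}|h'(w)|=0.\tag{A4}$$

*Step 4: conclusion.* Consider $h'(w)/(1+w)^{3/2}$ on the right half-disc of radius $R$. By (A3), it is bounded on the diameter, uniformly in $R$. The harmonic measure of the semicircle, seen from a fixed point, is $O(1/R)$. The two-constants theorem and (A4) therefore show that the function is bounded in the right half-plane.

Since $h'$ is even, $|h'(w)|\le C(1+|w|)^{3/2}$ on $\mathbb C$. So $h'$ is an even polynomial of degree at most one, that is, a real constant $\tau$. It follows that $M(s)=Ce^{\tau s}\Gamma(s/2)$, and $k$ is Gaussian. □

### A.3 Proof of Theorem 4

At $s=1/2+w$, the operators $U_\tau$ and $D$ multiply the Mellin transform by $e^{-\tau w}$ and $-w$, respectively. In each case we construct a positive function satisfying Theorem 2 (iii), and then divide it by its integral.

(i). Let $\varepsilon=e^{-3\delta}$, and put
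$$g_1=\sum_{j\ge0}\frac{(-\varepsilon)^j}{j!}U_{j\delta}g,\qquad k=\sum_{j\ge0}\frac{\varepsilon^j}{j!}U_{-j\delta}g_1 .$$
Each Schwartz seminorm grows at most exponentially in $|\tau|$ under $U_\tau$. Both series therefore converge in the Schwartz space. With $y=z^2$,
$$-\frac{dg_1}{dy}=\sum_{j\ge0}\frac{(-e^{-\delta/2})^j}{j!}\exp(-e^{2j\delta}y)>0,$$
because the terms alternate in sign and decrease in absolute value. Thus $g_1$ is positive and decreasing in $|z|$, and so is $k$.

The Mellin transform of $k$ is that of $g$ multiplied by
$$\Theta(w)=\exp\{2e^{-3\delta}\sinh(\delta w)\},\tag{A5}$$
and $|\Theta(it)|=1$. Finally, $\mu_p=C\,\Gamma((p+1)/2)\,\Theta(p+1/2)$, so $p^{-1}\log\log\mu_p\to\delta$.

(ii). Take $\xi>\ell+1/2$ and $\eta=(2\xi+6)^{1/2}$. With $X=2z^2-\xi-3/2$, differentiation gives
$$g_2:=\{(D+\xi)^2+\eta^2\}g=(X^2+4)e^{-z^2},\qquad-\frac{dg_2}{dy}=(X-2)^2e^{-y}.$$
Hence $g_2$ is positive and decreasing in $|z|$. Define
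$$k(z)=\frac1\eta\int_0^\infty\sin(\eta u)\,e^{-(\xi-1/2)u}g_2(e^uz)\,du .$$
The function multiplying $\sin(\eta u)$ is positive and strictly decreasing in $u$. Pairing consecutive half-periods shows that $k(z)>0$.

Since $\xi-1/2>\ell$, we may differentiate $\ell$ times under the integral, and $k,\ldots,k^{(\ell)}$ are $O(e^{-z^2/2})$. The Mellin multiplier relative to $g$ is
$$\Theta(w)=\frac{(w-\xi)^2+\eta^2}{(w+\xi)^2+\eta^2}.\tag{A6}$$
Again $|\Theta(it)|=1$. Since $\Theta$ has zeros in the right half-plane, $k$ is not Gaussian.

(iii). We first construct the odd part. Stieltjes' function $\psi_0(v)=e^{-v^{1/4}}\sin(v^{1/4})1_{\{v>0\}}$ satisfies $\int v^j\psi_0(v)dv=0$ for $j=0,1,\ldots$. So do its translates. Choose a nonzero linear combination $\psi$ of $\psi_0(v-1)$, $\psi_0(v-2)$ and $\psi_0(v-3)$ such that $\int v^{-1}\psi=\int v^{-2}\psi=0$. Put
$$k_o(z)=\operatorname{sgn}(z)\int_1^\infty e^{-vz^2}\psi(v)dv=\operatorname{sgn}(z)\int_0^\infty U_ug(z)\,\omega(u)du,$$
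where $\omega(u)=2e^{3u/2}\psi(e^{2u})$. All one-sided derivatives of $k_o$ vanish at the origin. It is thus a nonzero odd Schwartz function, and $\int zk_o=\int z^3k_o=0$.

The even part comes from a Wiener–Hopf factorization. Work in the convolution algebra of real measures on $\mathbb R$ with norm $|\nu|_*=\int e^{|u|/2}d|\nu|$ and unit $\mathbf 1$. Denote reflection by a check.

For small $\varepsilon>0$, let $P=\varepsilon^2\omega*\check\omega$. Then $\log(\mathbf 1-P)=-\sum_{j\ge1}P^{*j}/j$ is an even function of norm $O(\varepsilon^2)$. Let $Q$ be its restriction to $(0,\infty)$, and let $\nu=\exp(Q)$ in the algebra. The measure $\nu$ is carried by $[0,\infty)$, and
$$|\nu-\mathbf 1|_*=O(\varepsilon^2),\qquad\nu*\check\nu+\varepsilon^2\omega*\check\omega=\mathbf 1.\tag{A7}$$

Also $\nu=(\mathbf 1-P)*\exp(-\check Q)$, where the last factor is a finite measure on $(-\infty,0]$. We have $P(u)=O(e^{-N|u|})$ for every $N$, so the density of $\nu$ on $(0,\infty)$ is $O(e^{-Nu})$ for every $N$. Consequently $k_e=\int U_ug\,\nu(du)$ is an even Schwartz function.

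Let $k=k_e+\varepsilon k_o$. Since $U_ug\le e^{u/2}g$ for $u\ge0$, we have $|k-g|\le C\varepsilon g$. Hence $0<k\le2g$ for small $\varepsilon$. Writing $\widehat\nu(t)=\int e^{-itu}\nu(du)$, we have
$$M_\pm(\tfrac12+it)=\tfrac12\{\widehat\nu(t)\pm\varepsilon\widehat\omega(t)\}\,\Gamma(\tfrac14+\tfrac{it}2).$$
By (A7), $|\widehat\nu|^2+\varepsilon^2|\widehat\omega|^2=1$, which gives Theorem 2 (iii). □

### A.4 Proof of Theorem 5

The functional $J(k)=\|k\|^2\mu_4^{1/4}$ is scale invariant, and $J(\phi)=3^{1/4}/(2\sqrt\pi)$. Put $e(k)=\{J(k)/J(\phi)\}^{8/9}$.

(i). Take a nonzero $\chi\in C_c^\infty(1,2)$. For large $N$,
$$f_N(x)=e^{-x}+N^{-4}\{\chi(x)\sin Nx\}'$$
belongs to $\mathcal F$. Its first three derivatives are bounded uniformly in $N$, and $f_N^{(4)}=N\chi\cos Nx+O(1)$. By A4,
$$\int_0^\infty\{B^{[2]}\}^2dx\ge\{1+o(1)\}\frac{N^2\mu_4^2}{2\cdot24^2}\int x^4\chi^2dx,$$
with asymptotic equality for $K^{(A)}$. By (3), the supremum in (i) is at least $e(k)$.

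It remains to bound $J(k)$ from below. By Theorem 2 and Lemma A.1 (iii), $m_2=1/2$ and $m_4=7/4$. Let
$$\mathcal Ak=z^2k''-zk'+\tfrac{11}4k=(D^2-3D+4)k .$$
Plancherel's theorem gives
$$\|\mathcal Ak\|^2=(m_4+m_2+16)\|k\|^2=\tfrac{73}4\|k\|^2.$$

Integrate by parts on $(-1,0)$ and $(0,1)$. There are no terms at the origin, since $\kappa_\pm\in H^2(\mathbb R)$ implies that $zk$ and $z^2k'$ are $O(|z|^{1/2})$. As $k\ge0$,
$$\int_{-1}^1(1-z^4)\mathcal Ak\,dz=4k(1)+4k(-1)+\int_{-1}^1\frac{23-151z^4}4\,k\,dz\ge\frac{23-151\mu_4}4 .$$

Rescale $k$ so that $\mu_4=23/1359$. The right side is then $46/9$. Since $\int_{-1}^1(1-z^4)^2dz=64/45$, the Cauchy–Schwarz inequality gives $\|k\|^2\ge2645/2628$. Therefore
$$J(k)\ge\frac{2645}{2628}\Big(\frac{23}{1359}\Big)^{1/4}>0.3630 .$$
As $J(\phi)<0.37126$, we obtain $e(k)>0.98$.

(ii), (iii). Let $k$ be admissible with the Gaussian factor. For the kernel of Proposition 1, formula (3) shows that the ratio equals $e(k)$ for all $a$ and $f$. For the even shapes of Appendix A.3, the multiplier $\Theta$ preserves the $L^2$ norm, multiplies the integral by $\Theta(1/2)$, and multiplies the fourth moment by $\Theta(9/2)$. Hence
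$$e(k)=\Theta(9/2)^{2/9}\,\Theta(1/2)^{-2}.$$

In (A6), take $\xi=15$ and $\eta=6$. Then $\Theta(9/2)=13/37$ and $\Theta(1/2)=197/221$, which proves (ii). For (A5),
$$\log e(k)=\tfrac49e^{-3\delta}\{\sinh(9\delta/2)-9\sinh(\delta/2)\}.$$
This is continuous in $\delta$, and tends to $0$ as $\delta\to0$ and to $\infty$ as $\delta\to\infty$. This proves (iii). □

### A.5 Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6** The factor equals $F_k(\tau)^{8/9}$. By Lemma A.1 (ii), condition (5) is equivalent to
$$m_4+4m_2\le225/16.\tag{A8}$$
Write $N(\tau)=\cosh(5\tau/2)-\rho_k(\tau)$.

Suppose that (A8) holds, and let $G=N''-4N$. Then $G'(0)=0$ and, for $\tau>0$,
$$G''(\tau)=\frac{225}{16}\cosh(5\tau/2)-\int(t^4+4t^2)\cos(t\tau)q_k(t)dt>0 .$$
So $G'>0$ on $(0,\infty)$. Since $N(0)=N'(0)=0$, we have $N(\tau)=\frac12\int_0^\tau\sinh\{2(\tau-u)\}G(u)du$. Integration by parts gives
$$F_k(\tau)=\frac{G(0)}4+\frac14\int_0^\tau\Big\{\frac{\sinh(\tau-u)}{\sinh\tau}\Big\}^2G'(u)du .$$
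The ratio in braces equals $\cosh u-\coth\tau\sinh u$, which is nonnegative and increasing for $\tau\ge u$. Hence $F_k$ is strictly increasing in $\tau$, and the factor is strictly decreasing in $a$.

Suppose that (A8) fails. If $m_2=\infty$, then $F_k(0+)=\infty$. If $m_2<\infty$, the inequalities $0\le\cos v-1+v^2/2\le v^4/24$ and Fatou's lemma give
$$\tau^{-4}\{\rho_k(\tau)-1+m_2\tau^2/2\}\to m_4/24\in(0,\infty].$$
Consequently,
$$\lim_{\tau\to0}\frac{2\sinh^2\tau\,\{F_k(\tau)-F_k(0+)\}}{\tau^4}=\frac1{24}\Big(\frac{225}{16}-4m_2-m_4\Big)<0 .$$
In both cases, $F_k$ takes values below $F_k(0+)$. It is continuous and tends to infinity with $\tau$, so its minimum is attained in $(0,\infty)$. □

**Proof of Corollary 7** Part (i) follows from (A8) and Lemma A.1 (iii).

In (ii), $z^2k''\notin L^2$ when $q\le3/2$. For $q>3/2$, beta integrals give
$$\frac{\|zk'\|^2}{\|k\|^2}=\frac{3q}{2(2q-1)},\qquad\frac{\|z^2k''\|^2}{\|zk'\|^2}=\frac{35(q-1)}{2(2q-3)}-4 .$$
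Condition (5) then reduces to $(q-2)(11q-6)\ge0$. □

## Appendix B: Proof of Proposition 1

*Construction.* Define $c_0>0$ and $d\in\mathbb R$ by
$$3c_0\mu_2=\delta^{[3]}_{c,\gamma}/\gamma^2,\qquad\mu_2(c_0+d)+c_0^2=\delta^{[2]}_{c,\gamma}/\gamma^2 .$$
Put $\bar x=x+c_0b$, $\theta=b/\bar x\in(0,1/c_0]$ and $\varepsilon=(\theta e^{d\theta})^{1/2}$. Let $Z$ have density $k$, and let $K_b(x,\cdot)$ be the density of
$$S=\bar x\,\frac{|1+\varepsilon Z|}{E|1+\varepsilon Z|}.$$
With $y=\bar x/E|1+\varepsilon Z|$ and $h=\varepsilon y$, this is
$$K_b(x,s)=\frac1h\Big\{k\Big(\frac{s-y}h\Big)+k\Big(\frac{-s-y}h\Big)\Big\},\qquad s\ge0 .$$
Fix $a\in(0,1]$, and let $L_b$ be the kernel of $\widehat f_b^{(SS_a)}$. All bounds below are uniform in $x\ge0$ and $0<b\le1$.

*Moments.* For $j\le4$, the difference $E|1+\varepsilon Z|^j-E(1+\varepsilon Z)^j$ and its derivative in $\varepsilon$ are $O(\varepsilon^N)$ for every $N$. Hence
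$$E(S-x)^j=\bar x^j\{E(\varepsilon Z+c_0\theta)^j+O(\theta^N)\}.$$
We have $E(S-x)=c_0b$ exactly, and
$$\begin{aligned}
E(S-x)^2&=\mu_2bx+\gamma^{-2}\delta^{[2]}_{c,\gamma}b^2+O(b^2\theta),\\
E(S-x)^3&=\gamma^{-2}\delta^{[3]}_{c,\gamma}b^2x+O(b^2\bar x\theta),\\
E(S-x)^4&=3\gamma^{-2}b^2x^2+O(b^2\bar x^2\theta).
\end{aligned}$$
The remainders obey the same bounds after applying $b\,\partial_b$, because $b\,\partial_b\theta=\theta(1-c_0\theta)$ and $b\,\partial_b\bar x=c_0\theta\bar x$.

Thus $L_b(x,\cdot)$ has mass one and first moment zero about $x$. Its moments of orders 2, 3 and 4 about $x$ are $-1/a$ times the displayed $b^2$ terms, with remainders of the same orders.

*Kernel bound.* Let $r=\{b(x+b)\}^{1/2}$. We have $h\asymp r$, $|y-x|+|b\,\partial_by|=O(b)$, and $b\,\partial_b\log h=1/2+O(\theta)$. The decay of $k$ and $k'$ gives, for every $N$,
$$K_b(x,s)+|L_b(x,s)|\le C_Nr^{-1}(1+|s-x|/r)^{-N}.\tag{B1}$$
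For fixed $x>0$, the standardized versions of $K_b$ and $L_b$ converge pointwise to $k$ and $k_a$. By (B1), they also converge in $L^2$. Together with Taylor's formula, this proves A3, A4 with (1), and the pointwise bias and variance formulas of Subsection 2.1, now including $a=1$.

*Integrated squared bias.* Expand $f$ to third order about $x$, with integral remainder. The polynomial part contributes at most $Cb^2\{|f''(x)|+(1+x)|f^{(3)}(x)|\}$ to the bias. By (B1), the remainder contributes at most
$$Cr^3\int_0^\infty|f^{(4)}(v)|(1+|v-x|/r)^{-6}dv.\tag{B2}$$

Now $r^4\le b^2(1+x)^2$. Also $1+x\le C(1+v)(1+|v-x|/r)^2$. This is clear if $x\le1$ or $v\ge x/2$, and otherwise $|v-x|^2/r^2\ge x/8$.

Hence (B2) is at most $Cb^2$ times the Hardy–Littlewood maximal function of $(1+v)^2|f^{(4)}(v)|1_{\{v\ge0\}}$, evaluated at $x$. This maximal function is square integrable by A2. By dominated convergence, $b^{-2}$ times the bias tends to $-B^{[2]}/a$ in $L^2(0,\infty)$.

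*Integrated variance.* It follows that $\int(E\widehat f_b^{(SS_a)})^2dx=O(1)$. It therefore suffices to find the limit of $\int_0^\infty W_b(x)dx$, where
$$W_b(x)=b^{1/2}\int_0^\infty L_b(x,s)^2f(s)ds .$$
For each $x>0$, $W_b(x)\to\|k_a\|^2f(x)/\sqrt x$. By (B1), $W_b(x)\le C/\sqrt x$, which justifies integrating this limit over any interval $[0,R]$.

For the tail, note that $r^2+(s-x)^2\ge\{bs+(s-x)^2\}/2$. So (B1) gives $L_b(x,s)^2\le C/\{bs+(s-x)^2\}$. Integrating first in $x$,
$$\int_R^\infty W_b(x)dx\le C\int_{R/2}^\infty\frac{f(s)}{\sqrt s}ds+\frac{Cb^{1/2}}R .$$
Letting $b\to0$ and then $R\to\infty$ completes the proof. □
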